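# Tight worst-case bounds for the betweenness model of the parallel row ordering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the parallel row ordering problem, departments with prescribed rows are to be ordered, without spaces, so that a weighted sum of their distances is minimized. Fischer, Fischer and Hungerländer solve it with a model that describes each row by betweenness variables and couples the rows by triangle inequalities. They ask for stronger relaxations. We consider two rows with $n$ unit-length departments, where each row holds at least a tenth of the departments and the row sizes differ by $\Delta$. We prove that the integrality gap of the model is $\Theta(\sqrt{n\log n}+\Delta)$. Moreover, for some $\kappa=\Theta(\sqrt n+\Delta)$ a gap of $\kappa$ remains if one adds all valid single-row inequalities, all cut cone inequalities and all valid inequalities on at most $\kappa$ departments, and then branches on betweenness variables into $2^\kappa$ subproblems. With unequal lengths or three rows the gap can be infinite. For general instances we give a bound with three terms, each of which is needed already for two rows.

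**Keywords** Facility layout · Parallel row ordering · Integrality gap · Branch-and-cut

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

This paper studies the quality of the lower bounds on which exact methods for row layout problems rely. We first describe the problem and what is known about its relaxations.

**The parallel row ordering problem** We are given departments $[n]=\{1,\dots,n\}$, $n\ge2$, with lengths $\ell_i>0$, symmetric weights $w_{ij}\ge0$ and a partition into rows $R_1,\dots,R_m$. A *layout* orders each row and places its departments side by side, starting at 0. If $p_i$ is the center of department $i$, the cost of the layout is $\sum_{i<j}w_{ij}|p_i-p_j|$. Finding the minimum cost $\mathrm{OPT}$ is known as the kPROP, and for $m=2$ as the PROP. We write $W$ for the total weight, $L$ for the largest row length and $\Delta$ for the difference between the largest and the smallest row length.

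**Related work** Amaral [2] gave a mixed-integer model for the PROP, see also [19], and Hungerländer [15] gave a semidefinite relaxation for the kPROP. Fischer, Fischer and Hungerländer [12] combined the single-row betweenness model of [1] with distance variables. They solved instances with 25 departments and used the model in an enumeration scheme for space-free multi-row layout. As future work they proposed deriving stronger relaxations from a study of the associated polyhedra. Natural sources of inequalities are the single-row polytopes and the cut cone [3,9]. Combinatorial bounds for the double-row problem without prescribed rows can be found in [8].

For one row with unit lengths, spreading metric relaxations [11] have gap $O(\log n)$, as shown by Rao and Richa [18]. Expanders are the standard examples for logarithmic gaps of such relaxations [4,16]. We are not aware of an earlier worst-case analysis of the model in [12].

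**Illustration** The relaxation may average over the orders of each row separately. Let $R_1=\{1,2\}$, $R_2=\{3\}$, $\ell_i=i$, and let $w_{13}=1$ be the only non-zero weight. Then $p_1\in\{0.5,2.5\}$ and $p_3=1.5$, so $\mathrm{OPT}=1$. Now average the two orders of row 1, give departments 1 and 3 distance 0, and set all other distances, including those to the left border, to $1.5$. This is a fractional solution of value 0.

The same happens for unit lengths, rows $\{1,2\},\{3,4\},\{5,6\}$ and $w_{23}=w_{45}=w_{16}=1$. No layout aligns all three pairs. The relaxation can give these pairs distance 0 and set all other distances to 1. So the main case for the study of ratios is that of two rows and equal lengths.

**Contributions and outline** For two rows and unit lengths we prove that the optimum exceeds the value of the relaxation by a factor of at most $O(\sqrt{n\log n}+\Delta)$ (Theorem 5). If each row holds at least $n/10$ departments, this is tight (Theorem 10). The gap is therefore $\Theta(\sqrt{n\log n})$ for balanced rows. It is $\Theta(n)$ if one row holds a third, a quarter or a fifth of the departments, which are the other two-row splits tested in [12].

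In the same setting we show that three large classes of cuts, combined with exponentially many branchings, improve the worst-case ratio by a factor of at most $O(\sqrt{\log n})$ (Theorem 11). In particular, even complete descriptions of the single-row polytopes leave a polynomial gap.

Section 2 recalls the model and defines its strengthening. Section 3 contains the upper bounds, including one for arbitrary instances. Section 4 contains the lower bounds, and Sect. 5 concludes. Logarithms are binary, and the constants in asymptotic notation are absolute.

## 2 The betweenness model and a strengthening

### 2.1 The linear relaxation

Dummy departments $n+1$ and $n+2$ of length 0 mark the left and the right border. Put $\tilde R_h=R_h\cup\{n+1,n+2\}$. The variable $x_{ikj}=x_{jki}\ge0$, for $i,j,k\in\tilde R_h$, indicates that $k$ lies between $i$ and $j$. The variable $d_{ij}=d_{ji}\ge0$, for $i,j\in[n+1]$, is a distance. The relaxation of the model in [12, Sect. 3.2], with the standard direct distances, minimizes $\sum_{i<j\le n}w_{ij}d_{ij}$ subject to

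$$
\begin{aligned}
&x_{ijk}+x_{ikj}+x_{jik}=1, && i,j,k\in\tilde R_h, &&(1)\\
&x_{(n+1)i(n+2)}=1,\quad x_{i(n+1)j}=x_{i(n+2)j}=0,\quad x_{ji(n+1)}=x_{ij(n+2)}, && i,j\in R_h, &&(2)\\
&x_{igj}+x_{igk}+x_{jgk}\le2,\quad x_{igj}\le x_{igk}+x_{kgj}, && g,i,j,k\in\tilde R_h, &&(3)\\
&d_{ij}=\tfrac12(\ell_i+\ell_j)+\textstyle\sum_{k\in R_h\setminus\{i,j\}}\ell_kx_{ikj}, && i,j\in R_h\cup\{n+1\}, &&(4)\\
&d_{ij}\le d_{ik}+d_{kj}, && i,j,k\in[n+1], &&(5)
\end{aligned}
$$

for all rows $h$ and pairwise distinct indices. We denote the feasible set by $P$ and the optimal value by $\mathrm{LP}$. The next proof also shows that the clique constraints of [3], which are added in [12], are implied.

**Lemma 1** *Let $(x,d)\in P$, and let $S\subseteq R_h$, $|S|\ge2$, have diameter $D$ with respect to $d$. Then $\lambda:=\sum_{i\in S}\ell_i\le3D$.*

*Proof* By (1) and (4), with all sums over $S$,

$$\sum_{i<j}\ell_i\ell_jd_{ij}\ge\sum_{i<j}\ell_i\ell_j\frac{\ell_i+\ell_j}2+\sum_{i<j<k}\ell_i\ell_j\ell_k=\frac16\Big(\lambda^3-\sum_i\ell_i^3\Big),$$

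with equality if $S=R_h$. The right-hand side is at least $\frac\lambda6(\lambda^2-\sum_i\ell_i^2)=\frac\lambda3\sum_{i<j}\ell_i\ell_j$. □

### 2.2 Cuts and branching

Call a linear inequality *valid* if it holds for the betweenness values and true distances of every layout. For an integer $\kappa\ge0$, let $P_\kappa$ consist of the points of $P$ that satisfy

- (S) all valid inequalities whose indices lie in a single set $\tilde R_h$,
- (C) all inequalities of the cut cone on $[n+1]$, so that $d$ is a non-negative combination of line metrics,
- (L) all valid inequalities whose indices involve at most $\kappa$ departments of $[n]$, taken from any rows.

Lower bounds against all inequalities of small support, as in (L), go back to [5].

A *branching tree* is a binary tree in which each inner node fixes a betweenness variable to 0 in one child and to 1 in the other. Its *bound over $P_\kappa$* is the smallest objective value of a point of $P_\kappa$ that satisfies the fixings of some leaf.

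## 3 Upper bounds on the gap

We use the following standard decomposition result [6,16].

(D) *Given a semimetric $d$ on $N\ge2$ points, weights $w\ge0$ and $D>0$, there is a partition into sets of diameter at most $D$ such that the separated pairs have total weight $O(\frac{\log N}{D}\sum_{i<j} w_{ij}d_{ij})$.*

### 3.1 Arbitrary instances

**Theorem 2** *Every kPROP instance with largest department length $\ell_{\max}$ satisfies*

$$\mathrm{OPT}=O\Big(\sqrt{mLW\cdot\mathrm{LP}\cdot\log n}+\Delta W+m\ell_{\max}W\Big).$$

*Proof* Apply (D) to an optimal point of $P$, and let $q$ be the number of sets. By Lemma 1, the lengths of a set in the $m$ rows form a vector in $[0,\beta]^m$, where $\beta=3D+\ell_{\max}$.

The Steinitz lemma [14] states that vectors in $\mathbb R^m$ of norm at most $\beta$ with sum zero can be ordered so that all partial sums have norm at most $m\beta$. Apply it, in the maximum norm, to our vectors minus their mean. Place the sets in the resulting order in every row.

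In row $h$, the $t$-th set then starts within $m\beta$ of $(t-1)/q$ times the length of that row. So two departments of the same set have distance at most $\Delta+3m\beta$. All other pairs have distance at most $L$. Hence

$$\mathrm{OPT}\le O(L\cdot\mathrm{LP}\cdot\log n/D)+(\Delta+3m\beta)W.$$

Take the infimum over $D>0$. □

### 3.2 Two rows and unit lengths

Theorem 2 does not bound the ratio, because aligned departments may contribute much to $W$ and nothing to $\mathrm{LP}$. We have to keep such pairs exactly aligned. To do so we split off sets that have equally many departments in both rows.

Below, elements carry *charges* $\chi\in\{-1,0,1\}$. The charge of a set is the sum over its elements, and a set of charge zero is *neutral*. The next proof uses repeated partial sums in a Steinitz order, an idea familiar from [10].

**Lemma 3** *Let $s$ be a positive integer and $Y$ a set of $N$ elements with $108s\le N\le s^2$ and $|\chi(Y)|\le s$. Let $Y$ be partitioned into blocks of size at most $s$, and each block into parts. Suppose that the non-singleton parts contain at most $N/4$ elements in total.*

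*Then there are a neutral union $S$ of parts with $N/16\le|S|\le15N/16$ and at most $81s$ exceptional parts such that, apart from the exceptional parts, each block lies inside or outside $S$.*

*Proof* Put $r=N/(108s)\ge1$. The parts of size greater than $r$ have total size at most $N/4$, so there are at most $27s$ of them. A part of size at most $r$ with non-zero charge is called a *coin*.

Suppose first that there are at most $54s$ coins. Declare them and the parts of size greater than $r$ exceptional. The remainders of the blocks are neutral and contain at least $N/4$ elements together. Add remainders to $S$ until $|S|\ge N/16$. Then $|S|\le N/16+s\le15N/16$.

Otherwise choose $27s$ coins whose charges have the same sign, and declare only these exceptional. Their total size is at most $N/4$. Greedily combine the remainders of the blocks into $q$ *bodies* of size between $s$ and $3s$. Then

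$$27r=N/(4s)\le q\le N/s\le s.$$

Distribute the chosen coins as evenly as possible into $q$ *bunches*. A bunch has at most $28s/q$ coins, and hence at most $28sr/q\le1.1s$ elements. Subtract $\chi(Y)$ from the charge of one body, so that the total charge is zero.

Pair each bunch with a body. Each pair has absolute charge at most $5.1s$. Order the pairs so that all partial sums lie in $[-5.1s,5.1s]$, by appending a pair of opposite sign whenever the current sum is non-zero. Write the coins and bodies around a cycle in this order, each bunch before its body.

The *level* of a gap between consecutive items is the partial sum at that gap. The levels are integers in an interval of length $11.3s$, so there are fewer than $13s$ different ones. Each bunch owns the gaps next to its coins. These are more than $27s/q$ gaps, and their levels are pairwise different.

We now repeatedly delete neutral arcs from the cycle. This does not change the remaining levels. Call a bunch *intact* if none of its gaps has been inside or at an end of a deleted arc. An intact bunch is still flanked by two bodies. So deleting an arc with $\beta\ge1$ bodies affects at most $\beta+1\le2\beta$ intact bunches.

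While fewer than $q/4$ bodies have been deleted, more than $q/2$ bunches are intact. They own more than $13s$ gaps, so two gaps of different intact bunches have the same level. Both arcs between these gaps are neutral and contain a body. Delete one that has at most half of the remaining bodies.

At the end, between $q/4$ and $3q/4$ bodies have been deleted. The deleted items and the remaining items thus form two sets of size at least $qs/4\ge N/16$, both neutral for the modified charges. Let $S$ be the one that does not contain the modified body. □

Suitable parts are produced by the moat-growing method of Goemans and Williamson [13], with a different rule for choosing the active sets.

**Lemma 4** *Let $\delta$ be a metric on a finite set $X$ such that*

$$|C|\le6\operatorname{diam}(C)\qquad\text{for all }C\subseteq X,\ |C|\ge2.\tag{6}$$

*Let $w\ge0$ be weights, $s$ a positive integer, and let $X$ be partitioned into blocks. For a subset $C$ of a block, let $w(\partial C)$ be the weight between $C$ and the rest of that block. Then for each $t\ge0$ the blocks can be partitioned into parts such that*

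1. *the non-singleton parts contain at most $12st$ elements in total,*
2. *the sum $A(t)$ of the $s$ largest values $w(\partial C)$ over the parts $C$ (of all values, if there are fewer parts) is a step function with $\int_0^\infty A(t)\,dt\le\sum_{\{u,v\}}w_{uv}\delta_{uv}$.*

*Proof* Start at time 0 with singleton parts and with $y_C=0$ for all sets $C$. At each time, increase $y_C$ at unit rate for the parts that define $A(t)$, breaking ties in a fixed way. Whenever two elements $u,v$ in different parts of one block satisfy

$$\sum_{C:\,|C\cap\{u,v\}|=1}y_C=\delta_{uv},$$

merge their parts and record the edge $uv$. Merges are carried out one at a time.

For pairs within a block, the left-hand side never exceeds $\delta_{uv}$. Therefore $\int A=\sum_Cy_Cw(\partial C)\le\sum w_{uv}\delta_{uv}$.

The recorded edges form a spanning tree of each part $C$, in which every earlier part $C'\subseteq C$ induces a subtree. A path in this tree crosses the boundary of $C'$ at most twice. Hence $\operatorname{diam}(C)\le2\sum_{C'\subseteq C}y_{C'}$. All variables together sum to at most $st$ at time $t$, so (6) gives the first claim. □

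**Theorem 5** *For two rows and unit lengths, $\mathrm{OPT}=O(\sqrt{n\log n}+\Delta)\cdot\mathrm{LP}$.*

*Proof* Let $(x,d)$ be optimal in $P$. Distances within a row are at least 1. So by (5), the pairs of departments with $d_{ij}<\frac12$ form a matching between the rows. Turn each such pair into a *node* of charge 0. Every other department becomes a node of charge $+1$ in row 1 and $-1$ in row 2.

Choose a representative department in each node, and let $\delta$ be the distance between representatives. The weight between two nodes is the total weight between their departments. Distinct nodes have $\delta\ge\frac12$, and Lemma 1, applied to both rows, gives (6).

For a set $X$ of nodes put $z(X)=\sum_{\{u,v\}\subseteq X}w_{uv}\delta_{uv}$. If departments $i,j$ lie in distinct nodes $u,v$, then $\delta_{uv}\le d_{ij}+1\le3d_{ij}$. So the set $V$ of all nodes satisfies $z(V)\le3\,\mathrm{LP}$.

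Let $f(X)$ be the least cost of a layout of the departments in $X$ that aligns all matched pairs. Such layouts exist, since the pairs can be placed first, and they use at most $|X|$ columns. Let $N=|X|\ge2$ and $s=\lceil\sqrt{N\log N}\rceil+|\chi(X)|$. We claim that there are disjoint neutral sets $S_j\subseteq X$ of size at most $15N/16$ with

$$f(X)\le C_1\,s\,z(X)+\sum_jf(S_j),\tag{7}$$

where $C_1$ is an absolute constant.

Apply (D) with $D=s/6$. By (6) this gives blocks of size at most $s$. Apply Lemma 4 to these blocks and put $X_0=X$. As long as $N_j:=|X_j|\ge108s$, put $\theta_j=N_j/(48s)$ and choose $t_j\in(\frac{15}{16}\theta_j,\theta_j]$ minimizing $A$. Intersect the blocks and the parts at time $t_j$ with $X_j$. Since $12st_j\le N_j/4$, Lemma 3 yields a neutral set $S_j\subseteq X_j$. Put $X_{j+1}=X_j\setminus S_j$, which has the same charge as $X$.

Let $X_J$ be the last set. Concatenate optimal aligned layouts of $S_0,\dots,S_{J-1}$ and any aligned layout of $X_J$. This creates no spaces, because the $S_j$ are neutral. A pair of nodes that does not lie within one $S_j$ is of one of three kinds.

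- *Pairs in different blocks.* They have distance at most $N$ and total weight $O(z(X)\log N/s)$. So they cost $O(s\,z(X))$.
- *Pairs within $X_J$.* They have distance at most $108s$ and total weight at most $2z(X)$.
- *Pairs within a block that join some $S_j$ to $X_{j+1}$.* They have distance at most $N_j$. Each leaves an exceptional part, so for fixed $j$ their weight is at most $81A(t_j)$.

The intervals $(\frac{15}{16}\theta_j,\theta_j]$ are disjoint. Hence

$$\sum_jN_jA(t_j)=48s\sum_j\theta_jA(t_j)\le768s\int_0^\infty A(t)\,dt\le768\,s\,z(X),$$

which proves (7).

For neutral $X$ we have $s\le2\sqrt{N\log N}$. Since $\sum_jz(S_j)\le z(X)$, induction gives $f(X)\le C_2\sqrt{N\log N}\,z(X)$ for all neutral sets, with $C_2=2C_1/(1-\sqrt{15/16})$. Finally apply (7) to $V$, where $|\chi(V)|=\Delta$. □

## 4 Lower bounds on the gap

In this section there are two rows, all lengths are 1, and the row sizes are $n_1=n_2+\Delta$ and $n_2$. We describe the weights by a graph whose edges have weight 1 unless stated otherwise.

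### 4.1 Constructing fractional points

We partition the departments into *objects*, each with a fixed internal order. An order $\sigma$ of the objects induces a total order of all departments. It thus defines a layout, with betweenness vector $x^\sigma$ and positions $p^\sigma$.

A *virtual layout* is a random pair $(\sigma,\pi)$ with finitely many outcomes, where $\pi\in\mathbb R_{\ge0}^n$ is non-decreasing along the total order induced by $\sigma$. With $\pi_{n+1}=p^\sigma_{n+1}=0$, its *point* is

$$x=\mathbb E\,x^\sigma,\qquad d_{ij}=\mathbb E|\pi_i-\pi_j|.$$

We call the virtual layout *$\kappa$-consistent* if the following conditions hold.

- (a) $\mathbb E|\pi_i-\pi_j|=\mathbb E|p_i^\sigma-p_j^\sigma|$ for all $i,j\in R_h\cup\{n+1\}$ and $h=1,2$.
- (b) Let $Y$ be any set of at most $\kappa$ objects, and condition on any possible relative order of $Y$. Then the conditional means of $\pi_i$, for the departments of $Y$ in row $h$, lie in $[\frac12,n_h-\frac12]$ and are at least 1 apart.

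**Lemma 6** *The point of a $\kappa$-consistent virtual layout lies in $P_\kappa$.*

*Proof* By (a), the variables of each row agree with an average of layouts. This gives (S) and (1)–(4). Since $d$ is an average of line metrics, (C) and (5) hold.

For (L), let $Y$ consist of the objects that contain the departments of the inequality, and condition on the order of $Y$. Consider the following system in positions $y_i$ for the departments of $Y$:

- $y_i\le y_j$ if $i$ precedes $j$,
- $y_i+1\le y_j$ if $i$ precedes $j$ in the same row,
- $\frac12\le y_i\le n_h-\frac12$ for $i\in R_h$.

By (b), the conditional mean of $\pi$ solves this system. After a shift by $\frac12$, the system consists of difference constraints and bounds with integer data, so its vertices are integral. Each vertex therefore places the departments of $Y$ in distinct unit cells of their rows, and it extends to a layout.

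On the solutions of the system, the betweenness values are constant and the distances are linear. So the conditional means of the variables in the inequality agree with an average of layouts. Now average over the orders of $Y$. □

Branching is handled by an adversary argument of the kind used in [17].

**Lemma 7** *Suppose that for every ordered set $Z$ of at most $3\kappa$ objects there is a $\kappa$-consistent virtual layout of objective value at most $\zeta$ in which $\sigma$ always extends the order of $Z$. Then every branching tree with at most $2^\kappa$ leaves has bound at most $\zeta$ over $P_\kappa$.*

*Proof* We descend from the root. We maintain an ordered set $Z$, initially empty, such that every $\sigma$ extending it satisfies all fixings made so far.

If the current variable has the same value for all these $\sigma$, we go to the corresponding child. Otherwise we go to a child with at most half of the current leaves. Its fixing is satisfied by one of these $\sigma$. We add the at most three objects containing the indices of the variable to $Z$, and order $Z$ as in this $\sigma$.

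The second case occurs at most $\kappa$ times. So $|Z|\le3\kappa$ at the leaf, and the point of the virtual layout for $Z$ satisfies all its fixings. □

### 4.2 Nearly balanced rows

There is a constant $0<\eta\le\frac12$ such that for every even $a\ge4$ some cubic graph $H$ on $a$ vertices has at least $\eta|S|$ edges leaving every set $S$ with $|S|\le a/2$ [7].

**Lemma 8** *Let $a$ be a positive multiple of 8 with $\Delta\le a/8$ and $n_2\ge6a$. There is an instance with weights in $\{0,1\}$ such that*

1. *$\mathrm{OPT}\ge\eta an_2/64$,*
2. *the hypothesis of Lemma 7 holds with $\kappa=\lfloor a/3\rfloor$ and $\zeta=n+\frac32a^2$,*
3. *$\mathrm{LP}\le n+O(a^2/\log a)$.*

*Proof* Put $b=\lfloor n_2/(2a)\rfloor\ge3$. The objects are the components of the following graph:

- the expander $H$ in row 1, in any internal order,
- $a+\Delta$ isolated departments in row 1,
- $2a$ paths of the form $v_1u_1v_2\dots u_{t-1}v_t$, in this internal order, with the $u_i$ in row 1 and the $v_i$ in row 2.

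The values $t$ of the paths are at least $b$ and sum to $n_2$. Row 1 then has $n_2+\Delta$ departments.

*Part 1.* Fix a layout. Let $I$ be the set of departments in a window of $ab/8$ consecutive columns, which may extend beyond the layout. Let $e(I)$ count the path edges leaving $I$.

A path contained in $I$ contributes 1 to $|I\cap R_2|-|I\cap R_1|$, and there are at most $a/8$ such paths. Any other path contributes at most the number of its subpaths in $I$, which is at most the number of its edges leaving $I$. Since $|I\cap R_1|-|I\cap R_2|\le\Delta$, we get

$$|I\cap H|\le a/4+e(I).$$

If $|I\cap H|>a/2$, this gives $e(I)\ge|I\cap H|/2$. Otherwise the expansion of $H$ applies. In both cases at least $\eta|I\cap H|$ edges leave $I$.

Now sum over all windows. Each department lies in $ab/8$ windows, and an edge of length $\lambda$ leaves at most $2\lambda$ of them. So the layout costs at least $\eta a^2b/16\ge\eta an_2/64$.

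*Part 2.* Let $|Z|\le a$. Form $a$ *small groups*, each consisting of a path followed by an isolated department. Choose them so that they cover $Z\setminus\{H\}$ and each contains at most one object of $Z$. The other $a$ paths and $H$ form the *large group*. Every group has equally many departments in both rows.

Fix an order of the groups that agrees with $Z$, and put the remaining $\Delta$ isolated departments last. Order the large group uniformly at random, subject to $H$ not being first. In row 1 let $\pi=p^\sigma$. On each path let

$$\pi(v_i)=\pi(u_i)\quad(i<t),\qquad\pi(v_t)=\pi(u_{t-1})+1.$$

This is a virtual layout. The paths cost at most $n$, and $H$ costs at most $\frac32a^2$.

The vectors $\pi$ and $p^\sigma$ differ only on the row-2 departments of the large group. On its $j$-th path,

$$\pi-p^\sigma=a\cdot[H\text{ precedes this path}]-(j-1).$$

Given the order of the paths, $H$ precedes the $j$-th one with probability $(j-1)/a$. So the difference has conditional mean zero. For a fixed order of row 2, distances in that row are linear in the positions. This proves (a).

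For (b), only the last department $v$ of a path of $Y$ in the large group needs attention. Consider the objects of the large group that follow this path and precede all later objects of $Y$. Let $G$ be their number of row-1 departments. Every later department of $Y$ has $\pi\ge\pi(v)+G$, and $\pi(v)+G\le n_2+\frac12$. So it suffices to show that $G$ has conditional mean at least 1. As $G=0$ or $G\ge2$, we bound the probability of $G=0$.

Let $y\le a/3$ objects of $Y$ lie in the large group. In an unrestricted uniform order of its $a+1$ objects, given the order of $Y$, the event $G=0$ has probability $\binom a{y-1}/\binom{a+1}y=y/(a+1)\le\frac13$. The event that $H$ is first also has probability at most $\frac13$. After excluding it, $G=0$ has probability at most $\frac12$. This proves (b).

*Part 3.* Take the virtual layout for $Z=\emptyset$ and modify each outcome. Let $\rho$ be the graph metric of $H$. For $g\in H$ set

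$$x_{igj}=\frac{\rho_{ij}}{\rho_{ij}+\rho_{ig}+\rho_{jg}}\quad\text{if }i,j\in H,\qquad x_{igj}=\frac12\quad\text{if exactly one of }i,j\text{ is in }H.$$

Keep all other betweenness values. Move $\pi_i$ for all $i\in H$ to the midpoint of the interval occupied by $H$. Define the distances within $H$ by (4) and all others by $\pi$, and average over the outcomes. Equations (1), (2) and (4) follow by substitution, and row 2 is unaffected.

Next we check (3) for $g\in H$. The first formula is the Steinhaus transform of $\rho$, up to a factor of 2, see [9]. Its values are at most $\frac12$, and for $i,j,k\in H$,

$$x_{igj}\le\frac{\rho_{ik}+\rho_{kj}}{\rho_{ik}+\rho_{kj}+\rho_{ig}+\rho_{jg}}\le x_{igk}+x_{kgj}.$$

If one or two of $i,j,k$ lie in $H$, then two of the three values are $\frac12$ and the third is in $[0,1]$. If none does, nothing has changed. So (3) holds.

Within $H$, (5) follows from (3) and (4). Distances within $H$ are at most $a/2$. Every other point has one common distance to the departments of $H$, which is at least $(a-1)/2$. So (5) holds for triples with two points in $H$. All other triples have an average of line metrics. The point therefore lies in $P$.

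Finally let $ij$ be an edge of $H$. Then $x_{igj}\le1/(1+\rho_{ig})$ for $g\in H$, and at most $3\sqrt a$ vertices $g$ satisfy $\rho_{ig}\le\frac12\log a$. Hence $d_{ij}\le1+3\sqrt a+2a/\log a$. Sum over the $\frac32a$ edges. □

### 4.3 Unbalanced rows

**Lemma 9** *Let $a$ be a positive integer with $2a\le\Delta$ and $24a\le n_2$. There is an instance with $\mathrm{OPT}\ge2a^2$ for which the hypothesis of Lemma 7 holds with $\kappa=\lfloor a/3\rfloor$ and $\zeta=13a$.*

*Proof* The objects are

- $13a$ *cherries*, that is, paths $uvu'$ in this internal order, with center $v$ in row 2 and leaves $u,u'$ in row 1,
- $11a$ isolated departments in row 2 and $\Delta-2a$ isolated departments in row 1,
- $n_2-24a$ *rungs*, that is, edges of weight $n^2$ with one end in each row.

A layout that fails to align some rung costs at least $n^2$. If all rungs are aligned, at most $24a$ of the $26a$ leaves lie in the first $n_2$ columns. The other leaves cost at least $1+2+\dots+2a\ge2a^2$.

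Let $|Z|\le a$. We form the following small groups:

- each rung by itself,
- $a$ groups consisting of a cherry followed by an isolated row-2 department,
- for each isolated row-1 department in $Z$, this department together with an isolated row-2 department.

We choose them so that they cover $Z$ and each contains at most one object of $Z$. They are placed first, in an order that agrees with $Z$. They fill both rows up to some coordinate $e$.

Next comes the large group. It consists of the other $N=12a$ cherries and the other $F$ isolated row-2 departments, where $9a\le F\le10a$. The remaining isolated row-1 departments come last.

The $N$ cherries are ordered uniformly at random. The $F$ isolated departments are inserted consecutively after the $T$-th cherry, where $T$ is independent of this order. Put $\lambda_{4a-1}=1/(3N)$ and $\lambda_{4a}=1-1/(3N)$, and let

$$\Pr(T=t)=\frac{\lambda_tN^2}{2F(N-t)},\qquad t\in\{4a-1,4a\}.$$

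These probabilities sum to at most $3N/(4F)\le1$. With the remaining probability let $T=N$. Then

$$F\,\mathbb E[N-T]=\frac{N^2}2,\qquad F\,\mathbb E[T(N-T)]=\frac{N(N^2-1)}6.\tag{8}$$

For the cherries of the large group let $\pi(u)=p^\sigma(v)-\frac12$ and $\pi(u')=p^\sigma(v)+\frac12$. For all other departments, including all of row 2, let $\pi=p^\sigma$. This is a virtual layout in which every cherry costs 1 and every rung costs 0.

We check (a) for row 1. In the large group, the ranks of two cherries differ by $(N+1)/3$ on average. Under $p^\sigma$, the midpoint of the two leaves of a cherry therefore has mean $e+N$, and two such midpoints have mean distance $2(N+1)/3$. Under $\pi$, the corresponding means are

$$e+\frac N2+\frac{F\,\mathbb E[N-T]}N\qquad\text{and}\qquad\frac{N+1}3+\frac{2F\,\mathbb E[T(N-T)]}{N(N-1)}.$$

By (8) these are the same values.

In both cases the leaves lie at offsets $\mp\frac12$ from the midpoint. For leaves of different cherries the offsets cancel on average, because either cherry comes first with probability $\frac12$. Mean distances to the border and to departments outside the large group are differences of mean positions. This proves (a).

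For (b), only the leaves of the large group need attention. Condition further on $T$ and on which cherries of $Y$ are among the first $T$. The cherries form one or two runs, each of some length $M\ge4a-1$. In a run containing $y\le a$ cherries of $Y$, each of these is directly preceded by a stretch of other cherries of mean length $(M-y)/(y+1)\ge1$. So on average its left leaf is at least 1 to the right of $e$ and of the previous leaf in $Y$. Moreover, all these leaves satisfy $\pi\le e+N+F\le e+2N-\frac12$. This gives the upper bound in (b) and the required distance to the later row-1 departments. □

### 4.4 The resulting gaps

Let $\Gamma(n_1,n_2)$ be the smallest number such that $\mathrm{OPT}\le\Gamma(n_1,n_2)\cdot\mathrm{LP}$ for all unit-length PROP instances with these row sizes.

**Theorem 10** *For $n_1\ge n_2\ge n/10$ and $n\to\infty$,*

$$\Gamma(n_1,n_2)=\Theta\big(\sqrt{n\log n}+n_1-n_2\big).$$

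*Proof* The upper bound is Theorem 5. Put $a=8\lceil\sqrt{n\log n}\rceil$. If $\Delta\le a/8$, Lemma 8 gives $\mathrm{OPT}=\Omega(an)$ and $\mathrm{LP}=O(n)$. Otherwise apply Lemma 9 with parameter $\lfloor\Delta/240\rfloor$. It gives $\mathrm{OPT}=\Omega(\Delta^2)$ and $\mathrm{LP}=O(\Delta)$. □

**Theorem 11** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large, $n_1\ge n_2\ge n/10$ and $\kappa=\lfloor c(\sqrt n+n_1-n_2)\rfloor$. Then there is a unit-length PROP instance with these row sizes on which every branching tree with at most $2^\kappa$ leaves has bound at most $\mathrm{OPT}/\kappa$ over $P_\kappa$, and $\mathrm{OPT}>0$.*

*Proof* Put $a=8\lceil\sqrt n\rceil$. If $\Delta\le a/8$, use Lemma 8, where $\mathrm{OPT}=\Omega(n^{3/2})$ and $\zeta=O(n)$. Otherwise use Lemma 9 with parameter $\lfloor\Delta/240\rfloor$. In both cases the consistency parameter and the ratio $\mathrm{OPT}/\zeta$ are $\Omega(\sqrt n+\Delta)$. The claim follows from Lemma 7. □

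**Remark 12** For $m=2$, each term in Theorem 2 is attained up to a constant factor on instances where the other two are negligible.

- For the first term, take Lemma 8 with $\Delta=0$ and $a=8\lceil\sqrt{n\log n}\rceil$. Then $L$, $W$ and $\mathrm{LP}$ are $O(n)$, and $\mathrm{OPT}=\Omega(n\sqrt{n\log n})$.
- For the second term, take Lemma 9 with $n_2=24a$ and $\Delta=2a$. There are no rungs, $L=W=26a$, $\mathrm{LP}\le13a$ and $\mathrm{OPT}\ge\Delta W/26$.
- For the third term, take the three-department example of Sect. 1. There $\mathrm{LP}=\Delta=0$ and $\mathrm{OPT}=\ell_{\max}W/3$.

## 5 Conclusion and future work

We determined the order of the integrality gap of the PROP model of [12] for unit lengths and rows of comparable size. Single-row cuts, cut cone inequalities, cuts on few departments and a large amount of variable branching reduce it by a factor of at most $O(\sqrt{\log n})$. These are asymptotic worst-case statements, and they do not conflict with the good performance of the model on the benchmarks in [12].

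Theorem 11 indicates where polyhedral work should look. A cutting plane relaxation with gap $o(\sqrt n+\Delta)$ needs inequalities that couple both rows, involve many departments and do not follow from the cut cone. For $\Delta=0$, candidates are the equations $\sum_{j\in R_1}d_{ij}=\sum_{j\in R_2}d_{ij}$, $i\in[n]$, with $d_{ii}=0$. They hold because both rows occupy the same positions. We do not know whether they lower the order of the gap.

Our lower bounds also do not cover branching on general disjunctions or the semidefinite relaxation of [15]. Finally, it remains open whether the cuts in $P_\kappa$ actually remove the factor $\sqrt{\log n}$.

## References

1. Amaral, A.R.S.: A new lower bound for the single row facility layout problem. Discrete Appl. Math. **157**(1), 183–190 (2009)
2. Amaral, A.R.S.: A parallel ordering problem in facilities layout. Comput. Oper. Res. **40**(12), 2930–2939 (2013)
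3. Amaral, A.R.S., Letchford, A.N.: A polyhedral approach to the single row facility layout problem. Math. Program. **141**, 453–477 (2013)
4. Anand, A.: Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237 (2026)
5. Arora, S., Bollobás, B., Lovász, L., Tourlakis, I.: Proving integrality gaps without knowing the linear program. Theory Comput. **2**, 19–51 (2006)
6. Bartal, Y.: Probabilistic approximation of metric spaces and its algorithmic applications. In: Proc. 37th FOCS, pp. 184–193 (1996)
7. Bollobás, B.: The isoperimetric number of random regular graphs. Eur. J. Comb. **9**(3), 241–244 (1988)
8. Dahlbeck, M., Fischer, A., Fischer, F.: Decorous combinatorial lower bounds for row layout problems. Eur. J. Oper. Res. **286**(3), 929–944 (2020)
9. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer, Berlin (1997)
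10. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms **16**(1), Article 5 (2020)
11. Even, G., Naor, J., Rao, S., Schieber, B.: Divide-and-conquer approximation algorithms via spreading metrics. J. ACM **47**(4), 585–616 (2000)
12. Fischer, A., Fischer, F., Hungerländer, P.: New exact approaches to row layout problems. Math. Program. Comput. **11**, 703–754 (2019)
13. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM J. Comput. **24**(2), 296–317 (1995)
14. Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. **14**, 125–126 (1980)
15. Hungerländer, P.: A semidefinite optimization approach to the parallel row ordering problem. Technical report TR-ARUK-M-O-14-05, Alpen-Adria Universität Klagenfurt (2014)
16. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM **46**(6), 787–832 (1999)
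17. Pudlák, P., Impagliazzo, R.: A lower bound for DLL algorithms for k-SAT. In: Proc. 11th SODA, pp. 128–136 (2000)
18. Rao, S., Richa, A.W.: New approximation techniques for some linear ordering problems. SIAM J. Comput. **34**(2), 388–404 (2005)
19. Yang, X., Cheng, W., Smith, A.E., Amaral, A.R.S.: An improved model for the parallel row ordering problem. J. Oper. Res. Soc. **71**(3), 475–490 (2020)
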